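\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\veps}{\varepsilon}
\newcommand{\ftv}{f_{\mathrm{TV}}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
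\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title[Limits Of Convex Regularization]{Limits Of Convex Regularization For
Binary Gradient-Sparse Signal Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Binary signals with few jumps are commonly recovered by total variation (TV)
minimization over the unit box. Kuske and Petra estimated the number of
noiseless Gaussian measurements that this method needs in dimension $n$. We ask
whether another convex regularizer, chosen independently of the measurement
matrix, can save a number of measurements proportional to $n$. We prove that:
a) for 1D signals with independent jumps of probability $\rho$, none can when
$\rho_0\le\rho\le 2-\sqrt2$, for a non-explicit constant $\rho_0<\sqrt2-1$.
The optimal convex threshold equals $n/2+o(n)$ precisely for
$\sqrt2-1\le\rho\le2-\sqrt2$; b) on grids of any dimension and at each
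relative gradient sparsity in $(0,2-\sqrt2]$, up to an arbitrarily small
tolerance, there is a distribution of binary images on which none can; and
c) explicit regularizers do achieve such a saving above $2-\sqrt2$, and also
for independent 1D jumps with small $\rho$. The lower bounds are certified by
spin-flip dynamics that preserve the signal distribution.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:intro}

Binary images composed of homogeneous regions are basic objects in discrete
tomography and compressed sensing. Let $\ol{x}\in\{0,1\}^n$ be such an image
on the grid $[N]^d$, with $n=N^d$, and let $A\in\R^{m\times n}$ have
independent standard normal entries. Given a proper convex function
$f:\R^n\to\R\cup\{+\infty\}$, called the regularizer, one solves
\begin{equation}\label{eq:program}
\min_z f(z)\qquad\text{subject to}\quad Az=A\ol{x}.
\end{equation}
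Recovery succeeds if $\ol{x}$ is the unique solution. The customary choice
combines the anisotropic total variation with the indicator function of the
box,
\begin{equation}\label{eq:ftv}
\ftv(z)=\TV(z)+\iota_{[0,1]^n}(z),\qquad
\TV(z)=\sum_{\text{edges }ij}|z_i-z_j|.
\end{equation}

For any $f$, success sets in when $m$ passes the statistical dimension
$\delta_f(\ol{x})$ of the descent cone \cite{ALMT14}. Kuske and Petra
\cite{KP18} approximate this number for $\ftv$, their case $f_6$, by the
optimized mean squared distance $\Delta(\ol{x})$ of a Gaussian vector to the
scaled subdifferential. They plot it against the fraction of edges that carry
a jump, and find that the curves agree with their recovery experiments.

These curves describe one regularizer, which merely counts jumps. Someone who
knows the distribution of $\ol{x}$ could instead penalize arbitrary patterns,
or use the convex hull of all typical signals. We investigate how far the
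curves can be lowered in this way. The competing regularizer may depend on $n$
and on the distribution of $\ol{x}$, but not on $A$ or on $\ol{x}$ itself. It
need not be local, symmetric or efficiently computable.

\subsection{Contribution, Related Work, Organization}
Throughout, $\rho_*:=\sqrt2-1$, so that $1-\rho_*=2-\sqrt2$.
\begin{description}
\item[{\it Flip Certificates}] In Sect.~\ref{sec:cert} we bound $\delta_f$ from
below for all convex $f$ at once. The certificate is a rule for flipping sets
of pixels that preserves the signal distribution, and whose flip rates are
close to a Gaussian vector.

\item[{\it Optimality for Random Signals}] Consider 1D signals whose jumps are
independent with probability $\rho$. There is $\rho_0<\rho_*$ such that, for
$\rho\in[\rho_0,1-\rho_*]$, the function $\ftv$ is optimal among all convex
regularizers up to $o(n)$ measurements (Thm.~\ref{thm:main}). On
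$[\rho_*,1-\rho_*]$ the optimal value is $n/2$, which the box alone achieves.
There no convex regularizer can profit from the correlation between
neighbors. On $[\rho_0,\rho_*)$ the optimal value is strictly smaller, and TV
obtains the entire available gain. We do not compute $\rho_0$.

\item[{\it Optimality for Images}] In every dimension $d$ and for every
$\rho\in(0,1-\rho_*]$ and $\veps>0$, we construct random binary images with
jump fraction within $\veps$ of $\rho$ on which every convex regularizer needs
$\Delta(\ol{x})-\veps n$ measurements (Thm.~\ref{thm:images}). These
distributions are built for the purpose; they are not the 2D test set of
\cite{KP18}.

\item[{\it Better Regularizers}] In Sect.~\ref{sec:cases} we show that the
endpoint $1-\rho_*$ is sharp in both theorems. We also show that, for
independent jumps with small $\rho$, adding differences between second
neighbors strictly improves on $\ftv$.
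\end{description}

The threshold $n/2$ for the box is due to \cite{DT10,MR11}, and box constrained
$\ell_1$-minimization of binary vectors is analyzed in \cite{Sto10,KKLP17}. The
bounds in \cite{CX15,ZXCL15,DHA19} concern 1D TV-minimization itself and do not
restrict other regularizers. The closest work on classes of regularizers is
that of Celentano and Montanari \cite{CM22}, who prove asymptotic lower bounds
for permutation invariant convex penalties under Gaussian designs. Piecewise
constant structure lies outside their setting. Traonmilin, Gribonval and Vaiter
\cite{TGV21} prove optimality of the $\ell_1$-norm and the nuclear norm for
criteria based on restricted isometries. We know of no earlier proof that TV
attains the exact optimal Gaussian undersampling rate among all convex
regularizers for a correlated signal model.

Our constructions use the cluster flips of Swendsen, Wang and Wolff
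\cite{SW87,Wol89}, the mixing of priority orders familiar from
\cite{Edm70,Bor91}, and the level set decomposition of \cite{Lov83}.

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, $a_+=\max(a,0)$, and $\|\cdot\|$ for the Euclidean
norm. The vector $g$ has independent standard normal entries,
$\ol\Phi(t)=\PP(g_1>t)$, and $\nu=\EE(g_1)_+=1/\sqrt{2\pi}$. The closure of
$\cone\{z-x: f(z)\le f(x)\}$ is denoted by $\mc{D}_f(x)$. Its statistical
dimension is
\begin{equation}\label{eq:delta}
\delta_f(x)=\EE\max_{w\in\mc{D}_f(x)}\big(2\la g,w\ra-\|w\|^2\big)
=n-\EE\dist^2(g,\mc{D}_f(x)).
\end{equation}
Its meaning for \eqref{eq:program} is recalled in the Appendix.

We assume $N\ge2$, so the number $p$ of grid edges satisfies $n/2\le p\le dn$.
The letter $x$ denotes a binary vector. An edge $ij$ is a \emph{jump} if
$x_i\ne x_j$, and $r(x)=\TV(x)/p$ is the relative gradient sparsity. We put
$\sigma_i=1-2x_i$ and $\Sigma=\diag(\sigma)$. Flipping the sites in $S$ gives
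$x^S=x+\Sigma\one_S$. We abbreviate $x^i=x^{\{i\}}$ and
$\partial_i\phi(x)=\phi(x^i)-\phi(x)$. Lipschitz constants on $\{0,1\}^n$ refer
to the Hamming distance.

The \emph{checkerboard reflection} $z\mapsto\tilde z$ replaces $z_i$ by $1-z_i$
at the sites with odd coordinate sum. It is an affine isometry of $\R^n$ that
preserves the box, and $r(\tilde x)=1-r(x)$.

A statement about a random $x$ holds \emph{typically} if its probability is at
least $1-C/n$, where $C$ may depend on $d$, $\rho$ and the tolerance $\veps$,
but not on $n$ or $f$. Constants $C$ may change from line to line.

\section{Lower Bounds and Flip Certificates}\label{sec:cert}

We first collect elementary properties of the bound used in \cite{KP18}. We
then derive the principle behind both optimality theorems.

\subsection{The Subdifferential Bound for Box Constrained TV}
The directions pointing from $x$ into the box are $\Sigma v$ with $v\ge0$. The
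derivative of $\TV$ in such a direction is
\begin{equation}\label{eq:T}
T_x(v)=\sum_{\text{edges }ij}t_{ij},\qquad
t_{ij}=\begin{cases}|v_i-v_j|,&x_i=x_j,\\-(v_i+v_j),&x_i\ne x_j.\end{cases}
\end{equation}
Thus $\mc{D}_{\ftv}(x)=\Sigma\{v\ge0:T_x(v)\le0\}$. For $\tau\ge0$ define
\begin{equation}\label{eq:J}
J_x(\tau)=\EE\max_{v\ge0}\big(2\la g,v\ra-\|v\|^2-2\tau T_x(v)\big),\qquad
\Delta(x)=\inf_{\tau\ge0}J_x(\tau).
\end{equation}
By convex duality, $J_x(\tau)=\EE\dist^2(g,\tau\partial\ftv(x))$ for $\tau>0$,
so $\Delta$ is the quantity estimated in \cite{KP18}. The unique maximizer
$v=v^\tau$ satisfies the optimality conditions
\begin{equation}\label{eq:kkt}
v_i=\Big(g_i+\tau\sum_{j\sim i}\xi_{ij}\Big)_+ .
\end{equation}
Here $\xi_{ij}=1$ on jumps. On the other edges $\xi_{ij}=-\xi_{ji}\in[-1,1]$,
with $\xi_{ij}=\sign(v_j-v_i)$ if $v_i\ne v_j$. In particular,
\begin{equation}\label{eq:sandwich}
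(g_i-2d\tau)_+\le v_i^\tau\le(g_i+2d\tau)_+ .
\end{equation}

\begin{lemma}\label{lem:J}
Let $x$ be binary and $r=r(x)$.
\begin{itemize}
\item[(i)] $J_x$ is convex, $J_x'(\tau)=-2\EE T_x(v^\tau)$ and $J_x(0)=n/2$.
Moreover,
\[
\EE T_x(g_+)=\sqrt2\,\nu p\,(1-r/\rho_*),\qquad J_x(\tau)\ge\tau^2r^2n.
\]
\item[(ii)] If $r\ge\rho_*$, then $\Delta(x)=n/2$. Otherwise
$\Delta(x)\le n/2-c_d(\rho_*-r)^2n$, where $c_d>0$ depends only on $d$.
\item[(iii)] $\delta_{\ftv}(x)\le\Delta(x)$. If $r>0$, then also
$\Delta(x)\le\delta_{\ftv}(x)+4d\sqrt n/r$.
\item[(iv)] For $\tau\le\tau_1$ we have $|J_x'(\tau)|\le Cn$. Deleting $k$ terms
of $T_x$, or switching them between the two cases of \eqref{eq:T}, changes
$J_x(\tau)$ by at most $Ck$. Here $C=C(d,\tau_1)$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) The maximum in \eqref{eq:J} is taken over affine functions of $\tau$. Its
maximizer is continuous in $\tau$ and dominated by \eqref{eq:sandwich}. This
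gives convexity and the derivative. At $\tau=0$ the maximizer is $g_+$. Each
jump contributes $-2\nu$ to $\EE T_x(g_+)$, and each other edge contributes
\begin{equation}\label{eq:gini}
\EE|(g_1)_+-(g_2)_+|=\tfrac12\EE|g_1-g_2|=\sqrt2\,\nu .
\end{equation}
The formula follows from $1+\sqrt2=1/\rho_*$. For the last inequality, insert
$v=(2\tau\TV(x)/n)\one$ in \eqref{eq:J} and use $p\ge n/2$.

(ii) If $r\ge\rho_*$, then $J_x'(0)\ge0$. Otherwise integrate the inequality
$J_x'(\tau)\le J_x'(0)+8dp\tau$, which follows from \eqref{eq:sandwich}, and
minimize over $\tau$.

(iii) The first inequality follows by comparing \eqref{eq:delta} and
\eqref{eq:J}. For the second we use a variance argument, as in
\cite[Thm.~4.3]{ALMT14}. Let $\tau$ minimize $J_x$ and put $v=v^\tau$. Then
$\EE T_x(v)\le0$ and $\tau\EE T_x(v)=0$, so $\EE\|g-v\|^2=n-\Delta(x)$. The
proximal map $g\mapsto v$ is $1$-Lipschitz and $T_x$ is $2d\sqrt n$-Lipschitz.
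Hence $\EE (T_x(v))_+^2\le\Var T_x(v)\le4d^2n$. The vector
\[
w=v+\frac{(T_x(v))_+}{2\TV(x)}\,\one
\]
satisfies $T_x(w)\le0$ and $\EE\|w-v\|^2\le(2d/r)^2$. By \eqref{eq:delta},
$\sqrt{n-\delta_{\ftv}(x)}\le\sqrt{n-\Delta(x)}+2d/r$, which implies the claim.

(iv) We have $|t_{ij}|\le v_i+v_j$, and \eqref{eq:sandwich} holds for the
maximizers of both the original and the modified problem.
\end{proof}

\subsection{Certifying Lower Bounds via Flip Schemes}

\begin{definition}[Flip scheme]
Let $V$ be a finite set of sites, and let $\omega$ be a random element that
includes a standard normal vector $g\in\R^V$. A \emph{flip scheme} is a family
of square integrable rates $c_S(x,\omega)\ge0$, indexed by nonempty
$S\subset V$ and $x\in\{0,1\}^V$. Its \emph{velocity} and \emph{generator} are
\[
v=\sum_Sc_S\one_S,\qquad
\mc{L}\phi(x)=\sum_S\EE_\omega[c_S(x,\omega)]\big(\phi(x^S)-\phi(x)\big).
\]
The scheme \emph{preserves} a law $\mu$ if $\EE_\mu\mc{L}\phi=0$ for all $\phi$.
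Its \emph{cost} is $\EE\|g-v\|^2$, with $x\sim\mu$ independent of $\omega$. A
site is \emph{frozen} if $c_S=0$ for all $S$ containing it.
\end{definition}

The zero scheme preserves every law and has cost $|V|$. The next theorem
converts schemes of smaller cost into lower bounds.

\begin{theorem}[Flip Certificate]\label{thm:cert}
Fix a finite list of flip schemes and constants $K,\veps>0$. Let $\mu$ be a law
on $\{0,1\}^n$ with $\Var_\mu F\le Kn$ for every $1$-Lipschitz $F$. Suppose that
$[n]$ is covered by nonempty blocks, each site lying in at most two. Call a
site shared if it lies in two. Assume that
\begin{itemize}
\item[(a)] given all shared sites, the blocks are independent, and the law of
each depends only on its own shared sites;
\item[(b)] each block carries a scheme from the list that preserves the marginal
of $\mu$ on the block and freezes its shared sites.
\end{itemize}
Let $\Gamma$ be the sum of the costs over all blocks. Then every proper convex
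$f$ satisfies
\[
\mu\big(\delta_f(x)<n-\Gamma-\veps n\big)\le C/n,
\]
where $C$ depends only on the list, $K$ and $\veps$.
\end{theorem}
\begin{proof}
Replace the rates of each scheme by their conditional expectations given a
finite partition of the space of $\omega$. The generator is unchanged. If the
partition is fine enough, each cost changes by at most $\veps/4$, and $\Gamma$
by at most $\veps n/2$. We may therefore assume that the rates are bounded.
Choose $h>0$ with $h\sum_Sc_S\le1$ for all schemes.

Draw $x\sim\mu$ and independent copies of $\omega$ for the blocks. Assemble
$g,v\in\R^n$ from the blocks, using one fixed block at each shared site.
Independently in each block, flip the set $S$ with probability $hc_S$, and do
nothing with the remaining probability. Call the result $x'$. Averaged over
$\omega$, a block has transition operator $I+h\mc{L}$. By (b), this preserves
its law given its shared sites. By (a),
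\begin{equation}\label{eq:step}
x'\sim\mu,\qquad \EE[x'\mid x,\omega]=x+h\Sigma v .
\end{equation}

Fix $a>0$ and put $\eta=K/(a^2n)$. We may assume $\eta<1$. Let $t$ be the least
value, possibly $+\infty$, with $\mu(f\le t)\ge\eta$. Then $\mu(f<t)<\eta$. Let
$\mc{K}=\{f\le t\}\subset\R^n$, and let $F$ be the Hamming distance to
$\mc{K}\cap\{0,1\}^n$. Since $\eta(\EE F)^2\le\Var F\le Kn$, we have
$\EE F\le an$. Define
\[
G(x)=\EE[F(x')\mid x],\qquad H(x)=\EE\big[\|g-v\|^2\mid x\big].
\]
Then $\EE G\le an$ by \eqref{eq:step}, and $\EE H\le\Gamma$. Changing one site
affects at most two blocks, so $G$ and $H$ are $C$-Lipschitz. By Chebyshev's
inequality, outside a set of probability $C/n$,
\begin{equation}\label{eq:good}
f(x)\ge t,\qquad G(x)\le2an,\qquad H(x)\le\Gamma+an .
\end{equation}

For such $x$ we have $\mc{K}-x\subset\mc{D}_f(x)$. As $\mc{K}$ is convex,
\eqref{eq:step} and Jensen's inequality give
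\[
h^2\dist^2(\Sigma v,\mc{D}_f(x))\le\dist^2(x+h\Sigma v,\mc{K})
\le\EE[F(x')\mid x,\omega].
\]
Given $x$, the vector $\Sigma g$ is standard normal. By \eqref{eq:delta} and the
triangle inequality,
$\sqrt{n-\delta_f(x)}\le\sqrt{H(x)}+\sqrt{G(x)}/h$. With \eqref{eq:good} this
yields
\[
n-\delta_f(x)\le H(x)+2\sqrt{nG(x)}/h\le\Gamma+\big(a+2\sqrt{2a}/h\big)n .
\]
Choosing $a$ small completes the proof.
\end{proof}

To match the bound $\Delta$, we will look for schemes that preserve the signal
law and whose velocity is the maximizer $v^\tau$ in \eqref{eq:J}.

\section{Optimality for Random 1D Signals}\label{sec:1d}

In this section $d=1$. For $0<\rho<1$, let $\mu_\rho$ be the law under which
$x_1$ is a fair bit and, independently, each edge is a jump with probability
$\rho$. We use the same symbol for paths of all lengths.

\subsection{The Phase Transition Curve}
The maximization in \eqref{eq:J} separates over the maximal constant intervals
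of $x$, which we call plateaus. A plateau of length $k$ between two jumps
contributes
\[
Q_k(\tau)=\EE\max_{v\in\R^k_+}\Big(2\la g,v\ra-\|v\|^2
-2\tau\sum_{i<k}|v_{i+1}-v_i|+2\tau(v_1+v_k)\Big).
\]
Such a plateau starts at a given site with probability $\rho^2(1-\rho)^{k-1}$.
Accordingly, set
\begin{equation}\label{eq:psi}
j_\rho(\tau)=\sum_{k\ge1}\rho^2(1-\rho)^{k-1}Q_k(\tau),\qquad
\psi(\rho)=\min_{\tau\ge0}j_\rho(\tau).
\end{equation}

It is convenient to extend $x$ and $g$ to $\Z$. Solving the problem on each
plateau defines a stationary field $(v_i^\tau)_{i\in\Z}$. It depends only on $g$
and the positions of the jumps, and it obeys \eqref{eq:kkt} and
\eqref{eq:sandwich}. Summing over the possible plateaus containing a site gives
\begin{equation}\label{eq:stationary}
j_\rho(\tau)=\EE[2g_1v_1-v_1^2-2\tau t_{12}],\qquad j_\rho'(\tau)=-2\EE t_{12}.
\end{equation}

\begin{lemma}\label{lem:curve}
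The function $j_\rho$ has a unique minimizer $\tau_\rho$. If $\rho\ge\rho_*$,
then $\tau_\rho=0$ and $\psi(\rho)=1/2$. If $\rho<\rho_*$, then $\tau_\rho>0$,
$\psi(\rho)<1/2$, and $\EE t_{12}=0$ at $\tau=\tau_\rho$. Also $\tau_\rho\to0$
as $\rho\uparrow\rho_*$. For every $\rho\in(0,1)$ and $\veps>0$, typically
\[
|\Delta(x)-\psi(\rho)n|\le\veps n\quad\text{and}\quad
|\delta_{\ftv}(x)-\psi(\rho)n|\le\veps n .
\]
\end{lemma}
\begin{proof}
All $Q_k$ are convex, and $Q_1(\tau)=\EE(g_1+2\tau)_+^2$ has second derivative
at least $4$. Thus $j_\rho$ is strictly convex, with
$j_\rho'(\tau)\ge j_\rho'(0)+4\rho^2\tau$. As in Lem.~\ref{lem:J}(i),
$j_\rho(0)=1/2$ and $j_\rho'(0)=-2\sqrt2\,\nu(1-\rho/\rho_*)$. This proves the
claims about $\tau_\rho$ and $\psi$.

The maximizer on $[n]$ agrees with the stationary field outside the first and
last plateau. Hence $\EE J_x(\tau)=nj_\rho(\tau)+O(1)$ for fixed $\tau$. By
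Lem.~\ref{lem:J}(iv), $J_x(\tau)$ has bounded differences in the independent
jump indicators, so its variance is $O(n)$. Typically $r(x)\ge\rho/2$, and then
the minimizer of $J_x$ lies in $[0,2/\rho]$ by Lem.~\ref{lem:J}(i). On
$[0,\max(2/\rho,\tau_\rho)]$ the functions $J_x/n$ are uniformly Lipschitz.
Chebyshev's inequality on a finite net proves the claim for $\Delta$, and
Lem.~\ref{lem:J}(iii) transfers it to $\delta_{\ftv}$.
\end{proof}

We can now state the main result.

\begin{theorem}[Optimality of Box Constrained TV]\label{thm:main}
There is $\rho_0\in(0,\sqrt2-1)$ with the following property. Let
$\rho\in[\rho_0,2-\sqrt2]$ and $\veps>0$. Then for every $n$ and every proper
convex $f$ on $\R^n$,
\[
\mu_\rho\big(\delta_f(x)<(\psi(\rho)-\veps)n\big)\le C(\rho,\veps)/n .
\]
\end{theorem}

\begin{remark}
Combine this with Lem.~\ref{lem:curve} and \eqref{eq:almt}, for $\rho$ in the
stated range. If $m/n$ tends to a limit below $\psi(\rho)$, the success
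probability of \eqref{eq:program} tends to $0$ for every sequence of convex
regularizers. If the limit exceeds $\psi(\rho)$, it tends to $1$ for $\ftv$.
\end{remark}

\begin{remark}
Algorithm~1 of \cite{KP18} builds a binary signal starting with $1$ from a
prescribed set of jumps. If that set is uniformly distributed with size
$\lfloor\rho(n-1)\rfloor$, the signal has law $\mu_\rho$ conditioned on an event
of probability of order $n^{-1/2}$. All our statements about $\mu_\rho$
therefore hold for these test signals, with exceptional probability
$O(n^{-1/2})$.
\end{remark}

The proof has three parts. We construct an exact scheme for
$\rho_*\le\rho\le1/2$, perturb it to reach slightly smaller $\rho$, and freeze
its endpoints so that Thm.~\ref{thm:cert} applies. We work on a path $[\ell]$,
$\ell\ge3$. All constants in the construction are independent of $\ell$.

\subsection{Cluster Flips with Gaussian Velocities}\label{sec:cluster}
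For $\rho\le1/2$ put $q_\rho=1-\rho/(1-\rho)$. Given $x$, delete all jump edges
and retain each other edge independently with probability $q_\rho$. Let
$P_\rho(x,I)$ be the probability that the interval $I$ is a connected component.
It vanishes unless $x$ is constant on $I$. In that case it equals
$q_\rho^{|I|-1}$ times a factor $1-q_\rho$ for each boundary edge of $I$ that is
not a jump. Since $(1-\rho)(1-q_\rho)=\rho$, the product
$\mu_\rho(x)P_\rho(x,I)$ is invariant under $x\mapsto x^I$. This is the detailed
balance relation of \cite{SW87,Wol89}. It gives
\begin{equation}\label{eq:balance}
\EE_{\mu_\rho}\sum_IP_\rho(x,I)\big(\phi(x^I)-\phi(x)\big)=0
\qquad\text{for all }\phi .
\end{equation}
We seek rates with mean $\nu P_\rho(x,I)$ whose velocity is exactly $g_+$.

To this end we decompose an arbitrary $v\in\R_+^\ell$ into intervals, moving
from left to right. For each $k<\ell$ let $\pi_k$ be an ordering of $[k]$. We
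define masses $M_{a,k}\ge0$, $a\le k$, with $\sum_aM_{a,k}=v_k$. The mass
$M_{a,k}$ will be the total weight of the intervals that start at $a$ and reach
$k$. Begin with $R_{1,0}=[0,\infty)$ and $M_{1,1}=v_1$. Given the masses at site
$k$, partition $[0,v_k)$ into consecutive segments $R_{a,k}$ of lengths
$M_{a,k}$, arranged in the order $\pi_k$. Put $R_{k+1,k}=[v_k,\infty)$ and
\begin{equation}\label{eq:stack}
M_{a,k+1}=\big|R_{a,k}\cap[0,v_{k+1}]\big|,\qquad a\le k+1 .
\end{equation}
With $M_{a,\ell+1}=0$, give the interval $[a,b]$ the weight
$M_{a,b}-M_{a,b+1}\ge0$. The total weight of the intervals containing $[i,j]$ is
$W_{[i,j]}=\sum_{a\le i}M_{a,j}$. In particular,
\begin{equation}\label{eq:W}
W_{\{i\}}=v_i,\qquad W_{\{i,i+1\}}=\min(v_i,v_{i+1}).
\end{equation}

Finally, cut each weighted interval at the jumps of $x$, every piece inheriting
its weight. Let $c_I$ be the total weight of the pieces equal to $I$. These
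\emph{interval rates} are determined, through inclusion--exclusion, by
\begin{equation}\label{eq:cut}
\sum_{I'\supset I}c_{I'}=W_I\,\one\{x\text{ is constant on }I\}.
\end{equation}
They have velocity $v$, whatever the orderings. The next lemma chooses the
orderings. Put $q_*=q_{\rho_*}=1-1/\sqrt2$.

\begin{lemma}\label{lem:orders}
There are independent random orderings $\pi_1,\pi_2,\dots$, independent of $g$,
such that for $v=g_+$ every interval satisfies $\EE W_I=\nu q_*^{|I|-1}$.
\end{lemma}
\begin{proof}
It suffices to achieve
\begin{equation}\label{eq:survive}
\EE M_{a,k+1}=q_*\EE M_{a,k}\qquad\text{for all }a\le k .
\end{equation}
Suppose that the laws of $\pi_1,\dots,\pi_{k-1}$ have been chosen. For
$Y\subset[k]$ put $M_Y=\sum_{a\in Y}M_{a,k}$. We claim that
\begin{equation}\label{eq:border}
\EE\min(M_Y,v_{k+1})\ge q_*\EE M_Y,\qquad\text{with equality for }Y=[k].
\end{equation}
The equality follows from \eqref{eq:gini}, which gives
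\[
\int_0^\infty\ol\Phi(t)^2\,dt=\EE\min(v_k,v_{k+1})=\nu-\nu/\sqrt2
=q_*\int_0^\infty\ol\Phi(t)\,dt .
\]

For the inequality, write $M_Y=|R\cap[0,v_k]|$ with
$R=\bigcup_{a\in Y}R_{a,k-1}$. The set $R$ is independent of $(v_k,v_{k+1})$,
and we condition on it. Let $\beta(t)=\sup\{u\ge0:|R\cap[0,u]|\le t\}$. Then
$\PP(M_Y>t\mid R)=\ol\Phi(\beta(t))$, and $\beta(t)-t\in[0,\infty]$ is
nondecreasing. As $\ol\Phi$ is decreasing and log-concave, the ratio
$\chi(t)=\ol\Phi(\beta(t))/\ol\Phi(t)$ is nonincreasing. The two nonincreasing
functions $\chi$ and $\ol\Phi$ have nonnegative covariance under the
probability measure $\ol\Phi(t)\,dt/\nu$ on $[0,\infty)$. Therefore
\[
\EE[\min(M_Y,v_{k+1})\mid R]=\int_0^\infty\chi\,\ol\Phi^2
\ge q_*\int_0^\infty\chi\,\ol\Phi=q_*\EE[M_Y\mid R],
\]
and \eqref{eq:border} follows.

For a deterministic ordering $\pi$ of $[k]$, let
$z(\pi)=(\EE M_{a,k+1})_{a\le k}$ be the vector obtained with $\pi_k=\pi$. Let
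$z^*=(q_*\EE M_{a,k})_{a\le k}$. If $Y$ is an initial segment of $\pi$, then
$\sum_{a\in Y}z_a(\pi)=\EE\min(M_Y,v_{k+1})$. By \eqref{eq:border}, the partial
sums of $z(\pi)-z^*$ in the order $\pi$ are nonnegative, and the full sum is
zero. Given $y\in\R^k$, let $\pi$ sort its entries decreasingly. Summation by
parts gives $\la y,z(\pi)-z^*\ra\ge0$. So no hyperplane strictly separates $z^*$
from the points $z(\pi)$, and $z^*$ is a convex combination of them. Using the
coefficients as the law of $\pi_k$ yields \eqref{eq:survive}.
\end{proof}

We use these orderings from now on.

\begin{proposition}\label{prop:plateau}
For $\rho\in[\rho_*,1/2]$ there is a scheme on $[\ell]$ that flips only
intervals, preserves $\mu_\rho$, and has velocity $g_+$. Its cost is $\ell/2$.
\end{proposition}
\begin{proof}
Take $v=g_+$. Besides cutting at the jumps, cut at each edge independently with
probability $1-q_\rho/q_*$. By Lem.~\ref{lem:orders}, the resulting rates satisfy
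\[
\sum_{I'\supset I}\EE_\omega c_{I'}
=\nu q_\rho^{|I|-1}\one\{x\text{ is constant on }I\}
=\sum_{I'\supset I}\nu P_\rho(x,I').
\]
Hence $\EE_\omega c_I=\nu P_\rho(x,I)$, and \eqref{eq:balance} applies.
\end{proof}

\subsection{Correcting a Small Drift}\label{sec:drift}
For $\rho<\rho_*$ we have to use the velocity $v^{\tau_\rho}$, and the argument
by detailed balance is lost. We compensate by flipping two nonadjacent sites
together instead of separately. This leaves the velocity unchanged and adds a
multiple of $\partial_i\partial_j\phi$ to the generator. The next lemma
describes which errors can be removed in this way.

Call $u:\{0,1\}^\ell\to\R$ \emph{$(\eta,\gamma)$-local at $i$} if $|u|\le\eta$
and $|u(x)-u(x')|\le\eta\gamma^k$ whenever $x$ and $x'$ agree at all sites
within distance $k\ge1$ of $i$.

\begin{lemma}\label{lem:pairs}
Let $\rho\in[1/3,1/2]$, $x\sim\mu_\rho$ and $\gamma\in(0,1)$. For $i\in[\ell]$
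let $u_i$ be $(\eta,\gamma)$-local at $i$. Suppose that
$\Lambda(\phi)=\sum_i\EE[u_i\partial_i\phi]$ vanishes on all the functions
$\sigma_i$ and $\sigma_i\sigma_{i+1}$. Then there are functions
$0\le\kappa_{ij}\le C\eta\gamma_1^{\,j-i}$ such that
\[
\Lambda(\phi)+\sum_{j\ge i+2}\EE[\kappa_{ij}\,\partial_i\partial_j\phi]=0
\qquad\text{for all }\phi .
\]
The constants $C$ and $\gamma_1\in(0,1)$ depend only on $\gamma$.
\end{lemma}
\begin{proof}
\emph{Step 1: a covariance bound.} We show that if $u$ is $(\eta,\gamma)$-local
at $i$, then every $F$ satisfies
\begin{equation}\label{eq:cov}
|\Cov(u,F)|\le C\eta\sum_j\gamma_1^{|j-i|}\,\EE|\partial_jF|,\qquad
\gamma_1=\sqrt{\max(\gamma,1/3)} .
\end{equation}
Put $\bar u=u-\EE u$. The $k$-step transition probabilities of the chain are
$\frac12(1\pm(1-2\rho)^k)$. So conditioning on the sites at distance at least
$k$ from $i$ changes the law of those within distance $k/2$ by $O(3^{-k/2})$ in
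total variation. Approximating $u$ by a function of the latter sites gives
\begin{equation}\label{eq:mix}
\big|\EE[\bar u\mid x_j,\ |j-i|\ge k]\big|\le C\eta\gamma_1^k .
\end{equation}

List the sites as $j_1,\dots,j_\ell$ in order of increasing distance from $i$.
Let $x'$ be an independent copy of $x$. Let $y_s$ equal $x'$ on the interval
$\{j_1,\dots,j_s\}$ and $x$ elsewhere, with $y_0=x$. Then
\[
\Cov(u,F)=\sum_{s=1}^\ell\EE\big[\bar u(x)\big(F(y_{s-1})-F(y_s)\big)\big].
\]
The $s$-th difference is at most $|\partial_{j_s}F(y_s)|$ in modulus. It depends
on $x$ only through sites at distance at least $|j_s-i|$ from $i$. The law of
$y_s$ is at most a constant times $\mu_\rho$, because the two chains are joined
at no more than two edges. Now \eqref{eq:mix} gives \eqref{eq:cov}.

\emph{Step 2: a nearest neighbor approximation.} Put
$s_{ij}=\EE|\partial_i\partial_j\phi|$ and $D_i=-\frac12\sigma_i\partial_i$.
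Thus $D_i\phi$ is the coefficient of $\sigma_i$ in $\phi$. Expand
\begin{equation}\label{eq:expand}
D_i\phi=F_i^0+\sigma_{i-1}F_i^-+\sigma_{i+1}F_i^+
+\sigma_{i-1}\sigma_{i+1}F_i^\pm ,
\end{equation}
with coefficients that do not depend on $x_{i-1},x_i,x_{i+1}$. Terms involving a
site outside $[\ell]$ are omitted. Each coefficient $F$ is a signed average of
copies of $D_i\phi$ in which $x_{i-1}$ and $x_{i+1}$ are overwritten. Changing
one site changes $\mu_\rho$ by a factor of at most $4$. Hence
$\EE|\partial_jF|\le Cs_{ij}$ for $|j-i|\ge2$. Likewise
$F_i^\pm=D_{i-1}D_iD_{i+1}\phi$ satisfies $\EE|F_i^\pm|\le Cs_{i-1,i+1}$.

Put $a_i=\EE F_i^0$ and $b_i=\EE D_iD_{i+1}\phi$. We have
$D_iD_{i+1}\phi=F_i^++\sigma_{i-1}F_i^\pm$ and
$D_{i-1}D_i\phi=F_i^-+\sigma_{i+1}F_i^\pm$. Therefore
\begin{equation}\label{eq:means}
|\EE F_i^+-b_i|+|\EE F_i^--b_{i-1}|+|\EE F_i^\pm|\le Cs_{i-1,i+1}.
\end{equation}
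Insert \eqref{eq:expand} in $\Lambda(\phi)=-2\sum_i\EE[\sigma_iu_iD_i\phi]$.
Multiplication by $\sigma_i$ or $\sigma_{i\pm1}$ preserves locality at $i$. So
\eqref{eq:cov} allows us to replace the four coefficients by their means, and
\eqref{eq:means} to replace these by $a_i,b_{i-1},b_i,0$. What results is
$\Lambda(\sum a_i\sigma_i+\sum b_i\sigma_i\sigma_{i+1})$, which is zero. Adding
the errors, we obtain
\begin{equation}\label{eq:second}
|\Lambda(\phi)|\le C\eta\sum_{j\ge i+2}\gamma_1^{\,j-i}\,
\EE|\partial_i\partial_j\phi| .
\end{equation}

\emph{Step 3: duality.} By \eqref{eq:second}, $-\Lambda(\phi)$ is a well defined
linear functional of the array $(\partial_i\partial_j\phi)_{j\ge i+2}$, bounded
in a weighted $L^1$-norm. The Hahn--Banach theorem gives functions $\kappa_{ij}$
with the required identity and $|\kappa_{ij}|\le C\eta\gamma_1^{j-i}$. To make
them nonnegative, note that
$\partial_i\partial_j\phi(x^i)=-\partial_i\partial_j\phi(x)$. The identity thus
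persists when $\kappa_{ij}(x)$ is replaced by
\begin{equation}\label{eq:positive}
(\kappa_{ij}(x))_++\frac{\mu_\rho(x^i)}{\mu_\rho(x)}\,(-\kappa_{ij}(x^i))_+ .
\end{equation}
This increases the bound by a factor of at most $5$.
\end{proof}

\begin{proposition}\label{prop:scheme}
There are $\rho_0\in[1/3,\rho_*)$, $C$ and $\gamma\in(0,1)$ such that, for all
$\rho\in[\rho_0,1/2]$ and $\ell\ge3$, some scheme on $[\ell]$ preserves
$\mu_\rho$ and has cost $(1-\psi(\rho))\ell$. It flips only intervals and pairs,
and
\begin{equation}\label{eq:decay}
\big(\EE_\omega c_S(x,\omega)^2\big)^{1/2}\le C\gamma^{\diam S}
\qquad\text{for all }x,S .
\end{equation}
\end{proposition}
\begin{proof}
All velocities below satisfy $v_i\le(g_i+1)_+$. The rate of an interval is at
most $\min_{i\in I}v_i$, so it obeys \eqref{eq:decay}. For $\rho\ge\rho_*$ the
claim now follows from Prop.~\ref{prop:plateau}.

Let $\rho\in[1/3,\rho_*)$ be so close to $\rho_*$ that $\tau=\tau_\rho\le1/2$.
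Let $\omega$ consist of $(g_i)_{i\in\Z}$, the orderings, and independent jump
indicators of probability $\rho$ on the edges of $\Z$ outside the path. Let $v$
be the restriction to $[\ell]$ of the stationary field $v^\tau$, and take the
interval rates \eqref{eq:cut}. By \eqref{eq:stationary} and
Lem.~\ref{lem:curve}, the cost is $(1-\psi(\rho))\ell$. We check that
Lem.~\ref{lem:pairs} applies to $\Lambda(\phi)=\EE_{\mu_\rho}\mc{L}\phi$.

\emph{Step 1: nearest neighbor functions.} The sign $\sigma_i$ is independent of
the jumps and of $g$, so $\Lambda(\sigma_i)=-2\EE[\sigma_iv_i]=0$. By
\eqref{eq:W} and \eqref{eq:cut}, exactly one end of the edge $\{i,i+1\}$ is
flipped at rate $|v_i-v_{i+1}|$ if the edge is not a jump, and at rate
$v_i+v_{i+1}$ if it is. Hence
$\Lambda(\sigma_i\sigma_{i+1})=-2\EE t_{i,i+1}=0$ by Lem.~\ref{lem:curve}.

\emph{Step 2: locality of the rates.} Put
$e_I(x)=\EE_\omega c_I(x,\omega)-\nu P_\rho(x,I)$. We claim that, with absolute
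constants $C$ and $\gamma_0<1$,
\begin{itemize}
\item[(A)] $|e_I(x)|\le C\gamma_0^{|I|}$;
\item[(B)] $|e_I(x)-e_I(x')|\le C\gamma_0^k$ if $x,x'$ agree within distance
$k\ge1$ of $I$;
\item[(C)] for fixed $k$, $e_I(x)\to0$ as $\rho\uparrow\rho_*$, uniformly in
$\ell$, $x$ and $|I|\le k$.
\end{itemize}
Claim (A) follows from \eqref{eq:decay} and $q_\rho\le1/2$.

Call $i\in\Z$ a \emph{wall} if $g_i\le-1$. By \eqref{eq:sandwich}, $v_i=0$ at a
wall, for every $x$. Between two walls, $v$ therefore solves a strictly concave
problem that involves only $g$ and the jumps between them. Also, all masses
$M_{a,i}$ vanish at a wall $i\in[\ell]$, so the recursion \eqref{eq:stack}
starts afresh there. If there is a wall among the $k$ sites on each side of $I$,
it follows that $c_I(x,\omega)=c_I(x',\omega)$ for $x,x'$ as in (B). This event
fails with probability at most $2(1-\ol\Phi(1))^k$. Since
$P_\rho(x,I)=P_\rho(x',I)$, the Cauchy--Schwarz inequality proves (B).

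For (C), compare $c_I$ with the interval rate built from $g_+$ and the same
orderings, whose mean is $\nu P_{\rho_*}(x,I)$. Both velocities vanish at walls,
and they differ by at most $2\tau$ at each site. Suppose there is a wall among
the $k'$ sites to the left of $I$. Then both rates are obtained by applying the
same function to at most $k'+k+1$ coordinates of the respective velocity. By
\eqref{eq:stack} and \eqref{eq:cut}, this function has a Lipschitz constant
bounded in terms of $k$ and $k'$. Thus
\[
|\EE_\omega c_I-\nu P_{\rho_*}(x,I)|\le C(k,k')\,\tau+C\gamma_0^{k'} .
\]
Let $\rho\uparrow\rho_*$, so that $\tau\to0$ and $q_\rho\to q_*$, and then let
$k'\to\infty$. This proves (C).

\emph{Step 3: reduction to single flips.} By \eqref{eq:balance},
$\Lambda(\phi)=\sum_I\EE[e_I(x)(\phi(x^I)-\phi(x))]$. Put
$I_i=\{j\in I:j<i\}$. Then
$\phi(x^I)-\phi(x)=\sum_{i\in I}\partial_i\phi(x^{I_i})$, and a change of
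variables gives
\[
\Lambda(\phi)=\sum_i\EE[u_i\partial_i\phi],\qquad
u_i(x)=\sum_{I\ni i}e_I(x^{I_i})\,\frac{\mu_\rho(x^{I_i})}{\mu_\rho(x)} .
\]
Each ratio is at most $4$ and depends only on the sites within distance $1$ of
$I$. By (A) and (C), $\eta_0=\sup_{\ell,i,x}|u_i(x)|$ tends to $0$ as
$\rho\uparrow\rho_*$.

Let $x,x'$ agree within distance $k$ of $i$. Apply (B) to the intervals of
length at most $k/2$ and (A) to the others. This gives
$|u_i(x)-u_i(x')|\le C\gamma_2^k$ with an absolute $\gamma_2<1$. Since
$\min(2\eta_0,C\gamma_2^k)\le\sqrt{2C\eta_0}\,\gamma_2^{k/2}$, each $u_i$ is
$(\eta,\sqrt{\gamma_2})$-local at $i$, where $\eta\to0$ as
$\rho\uparrow\rho_*$, uniformly in $\ell$.

\emph{Step 4: the correction.} Take $\kappa_{ij}$ from Lem.~\ref{lem:pairs}. Let
\[
\mc{E}_i=\{g_i\ge2,\ g_{i-1}\le-1,\ g_{i+1}\le-1\}.
\]
On this event $v_{i\pm1}=0$, so $c_{\{i\}}=v_i\ge1$. For $j\ge i+2$, the
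probability of $\mc{E}_i\cap\mc{E}_j$ is bounded below by a positive absolute
constant. Give the pair $\{i,j\}$ the rate
\[
c_{\{i,j\}}=\kappa_{ij}(x)\,
\frac{\one_{\mc{E}_i\cap\mc{E}_j}}{\PP(\mc{E}_i\cap\mc{E}_j)},
\]
and subtract the same amount from $c_{\{i\}}$ and from $c_{\{j\}}$. In total, at
most $C\eta\one_{\mc{E}_i}$ is subtracted from $c_{\{i\}}$. Choose
$\rho_0<\rho_*$ such that $C\eta\le1$ on $[\rho_0,\rho_*)$. Then all rates
remain nonnegative, and \eqref{eq:decay} holds. The velocity is unchanged,
whereas $\mc{L}\phi$ increases by $\sum\kappa_{ij}\partial_i\partial_j\phi$. The
corrected scheme therefore preserves $\mu_\rho$.
\end{proof}

\subsection{Joining the Blocks}

\begin{lemma}\label{lem:freeze}
For $\rho\in[\rho_0,1/2]$ and $\ell\ge3$, some scheme on $[\ell]$ preserves
$\mu_\rho$, freezes the sites $1$ and $\ell$, and has cost at most
$(1-\psi(\rho))\ell+C\sqrt\ell$.
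\end{lemma}
\begin{proof}
In the scheme of Prop.~\ref{prop:scheme}, delete every set containing $1$ or
$\ell$. At most four sets of each diameter are deleted. By \eqref{eq:decay}, the
velocity changes by $O(1)$ in $L^2$.

Let $\Lambda(\phi)$ be the mean of the generator of the remaining scheme applied
to $\phi$. It equals minus the contribution of the deleted sets. These satisfy
$\mu_\rho(x^S)/\mu_\rho(x)\le16$, so \eqref{eq:decay} gives
$|\Lambda(\phi)|^2\le C\EE\phi^2$. Moreover, $\Lambda$ vanishes on functions of
$(x_1,x_\ell)$. Subtract $\EE[\phi\mid x_1,x_\ell]$ from $\phi$ and apply the
Poincar\'e inequality \eqref{eq:poincare} to get
\[
|\Lambda(\phi)|^2\le C\sum_{1<i<\ell}\EE(\partial_i\phi)^2 .
\]
By the Riesz representation theorem, there are functions $w_i$ with
$\sum_i\EE w_i^2\le C$ and
$\Lambda(\phi)+\sum_{1<i<\ell}\EE[w_i\partial_i\phi]=0$ for all $\phi$. The
substitution \eqref{eq:positive} makes them nonnegative, at the price of a
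constant factor. Adding $w_i(x)$ to $c_{\{i\}}$ restores the preservation of
$\mu_\rho$. The total change of the velocity is $O(1)$ in $L^2$, so the cost
increases by $O(\sqrt\ell)$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
Let $\rho\in[\rho_0,1/2]$. Cover $[n]$ by consecutive paths of $\ell$ sites that
overlap in their endpoints, and use the scheme of Lem.~\ref{lem:freeze} on each.
A shorter last path carries the zero scheme. Assumption (a) of
Thm.~\ref{thm:cert} is the Markov property, and \eqref{eq:poincare} gives the
variance bound with $K=1$. The total cost satisfies
\[
\Gamma\le\big(1-\psi(\rho)+C/\sqrt\ell\big)n+\ell .
\]
Fix $\ell$ large in terms of $\veps$ and apply Thm.~\ref{thm:cert} with
tolerance $\veps/2$.

Now let $\rho\in[1/2,1-\rho_*]$. If $x\sim\mu_\rho$, then
$\tilde x\sim\mu_{1-\rho}$. The function $\tilde f(z)=f(\tilde z)$ is convex and
$\delta_f(x)=\delta_{\tilde f}(\tilde x)$. Since
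$\psi(\rho)=\psi(1-\rho)=1/2$, the first case applies.
\end{proof}

\section{Optimality for Images}\label{sec:images}

So far the signal law was given and we searched for a scheme. On a general grid
we reverse the order: we take a scheme with velocity $v^\tau$ and let it
determine the law.

\begin{theorem}\label{thm:images}
Let $d\ge1$, $\rho\in(0,2-\sqrt2]$ and $\veps>0$. For every sufficiently large
$N$ there is a law $\mu$ on the binary images on $[N]^d$ such that, for every
proper convex $f$, typically
\[
|r(x)-\rho|\le\veps\qquad\text{and}\qquad
\delta_f(x)\ge\Delta(x)-\veps n\ge\delta_{\ftv}(x)-\veps n .
\]
\end{theorem}
\begin{proof}
We first work on the cube $[\ell]^d$ with $\ell\ge2$. For $\tau\ge0$, let
$v=v^\tau$ be the maximizer in \eqref{eq:J} on this cube. Decompose it into its
level sets within each color:
\[
c_S(x,g)=\sum_{b\in\{0,1\}}
\big|\{t>0:\{i:x_i=b,\ v_i>t\}=S\}\big| .
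\]
This scheme has velocity $v$, and its generator $\mc{L}_\tau$ is continuous in
$\tau$. A jump $ij$ is removed at rate $v_i+v_j$, and any other edge becomes a
jump at rate $|v_i-v_j|$. Hence $\mc{L}_\tau\TV(x)=\EE_gT_x(v)$.

Every Markov generator on a finite set preserves some law. Let $\mu_0$ be any
law preserved by $\mc{L}_\tau$, and let $\bar r$ be the mean of $r(x)$ under it.
Then $\EE T_x(v)=0$, so the cost of the scheme is
\begin{equation}\label{eq:cost}
\EE\|g-v\|^2=\ell^d-\EE_{\mu_0}J_x(\tau).
\end{equation}
The cost is at least $\ell^d/2$, because $v\ge0$. Lem.~\ref{lem:J}(i) and
Jensen's inequality now show that $\tau\bar r\le1$. If $\tau=0$, then
$\EE T_x(g_+)=0$, and the same lemma shows that $\bar r=\rho_*$.

\emph{The case $\rho\le\rho_*$.} Consider the set of $\tau\ge0$ for which some
preserved law has $\bar r\ge\rho$, and the set for which some preserved law has
$\bar r\le\rho$. Both are closed, by continuity of $\mc{L}_\tau$ and compactness
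of the set of laws. The first contains $0$, the second contains $1/\rho$, and
together they cover $[0,\infty)$. So they intersect. Mixing two preserved laws
at a common $\tau$, we obtain $\mu_0$ with $\bar r=\rho$. Note that
$\tau\le1/\rho$, whatever the value of $\ell$.

For $N\ge\ell^2$, place $k=\lfloor N/\ell\rfloor^d$ disjoint cubes in $[N]^d$ and
fill them with independent samples $x_{(1)},\dots,x_{(k)}$ from $\mu_0$. Set the
remaining pixels to $0$, and treat each as a block with the zero scheme. The
resulting law $\mu$ satisfies the variance condition of Thm.~\ref{thm:cert} with
$K=\ell^d$, by the Efron--Stein inequality. That theorem and \eqref{eq:cost}
show that typically
\[
\delta_f(x)\ge k\,\EE_{\mu_0}J_x(\tau)-\veps n/3 .
\]
Only $O(n/\ell)$ edges are not contained in a cube. By Lem.~\ref{lem:J}(iv) and
Chebyshev's inequality, typically
\[
\Delta(x)\le\sum_{b=1}^kJ_{x_{(b)}}(\tau)+C(d,\rho)\frac n\ell
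\le k\,\EE_{\mu_0}J_x(\tau)+\frac{\veps n}3+C(d,\rho)\frac n\ell ,
\]
and likewise $|r(x)-\rho|\le\veps/2+O(1/\ell)$. It remains to fix $\ell$ large.

\emph{The case $\rho_*<\rho\le1-\rho_*$.} Take $\tau=0$. Then $\mu_0$ has
$\bar r=\rho_*$, and its checkerboard reflection has $\bar r=1-\rho_*$. The
reflected law is preserved by the reflected scheme, and both schemes have cost
$\ell^d/2$. Use the two laws on the cubes in proportions for which the mean of
$r(x)$ is $\rho+O(1/\ell)$. Thm.~\ref{thm:cert} gives typically
$\delta_f(x)\ge n/2-O(n/\ell)-\veps n/2$, whereas $\Delta(x)\le n/2$. We
conclude as before.
\end{proof}

\section{Case Studies: Better Regularizers}\label{sec:cases}

We now show that restrictions on $\rho$ are necessary. Both regularizers below
are polyhedral and turn \eqref{eq:program} into a linear program with $O(n)$
variables.

\subsection{Many Jumps}

\begin{proposition}\label{prop:dense}
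Let $f(z)=\sum_{\text{edges }ij}|z_i+z_j-1|+\iota_{[0,1]^n}(z)$ on $[N]^d$.
Every binary $x$ with $r(x)>2-\sqrt2$ satisfies
\[
\delta_f(x)\le\Delta(x)-c_d\big(r(x)-2+\sqrt2\big)^2n .
\]
\end{proposition}
\begin{proof}
We have $f(z)=\ftv(\tilde z)$, so
$\delta_f(x)=\delta_{\ftv}(\tilde x)\le\Delta(\tilde x)$. Apply
Lem.~\ref{lem:J}(ii) to $x$ and to $\tilde x$.
\end{proof}

Hence Thms.~\ref{thm:main} and~\ref{thm:images} fail for every $\rho>2-\sqrt2$.
Together with Lem.~\ref{lem:curve} and Thm.~\ref{thm:main}, this shows that the
optimal convex threshold under $\mu_\rho$ is $n/2+o(n)$ if and only if
$\sqrt2-1\le\rho\le2-\sqrt2$.

\subsection{Few Independent Jumps}
For small $\rho$, the velocity $v^{\tau_\rho}$ is large on plateaus of length
one. A penalty on second neighbors exploits this.

\begin{proposition}\label{prop:sparse}
Let $d=1$. There is $\rho_1>0$ such that for each $\rho\in(0,\rho_1)$ there are
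$\alpha,c>0$ for which
\[
f(z)=\ftv(z)+\alpha\sum_{i=1}^{n-2}|z_{i+2}-z_i|
\]
typically satisfies $\delta_f(x)\le(\psi(\rho)-c)n$ under $\mu_\rho$.
\end{proposition}
\begin{proof}
Let $\rho$ be small, let $\tau=\tau_\rho$, and let $v$ be the stationary field.
We use the notation $t_{ij}$ of \eqref{eq:T} for nonadjacent sites as well.

\emph{Step 1: $\tau^2\ge3\log(1/\rho)$.} Put
$L=\lceil\sqrt{3\log(1/\rho)}\,\rceil$ and suppose that $\tau\le L$. Consider two
adjacent windows of $L^2$ sites each. With probability at least
$\ol\Phi(3)^2/2$, they lie in one plateau, and the sum of $g$ is at least $3L$
on the first and at most $-3L$ on the second. Sum the arguments of the positive
parts in \eqref{eq:kkt} over a window. The interior $\xi_{ij}$ cancel, and the
boundary terms contribute at most $2\tau$ in modulus. So $v_i\ge1/L$ somewhere
in the first window, and $v_i=0$ somewhere in the second. By stationarity,
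$\EE(t_{12})_+\ge c_0/L^3$ with an absolute $c_0>0$. On the other hand,
\eqref{eq:sandwich} gives $\EE(-t_{12})_+\le2\rho(\nu+2\tau)\le6\rho L$. For
small $\rho$ this contradicts $\EE t_{12}=0$.

\emph{Step 2: $\zeta:=\EE t_{13}>0$.} We have $\zeta=\EE Y$ with
$Y=t_{13}-t_{12}-t_{23}$. There are three cases.
\begin{itemize}
\item Both edges are jumps. Then $Y\ge2v_2\ge2(g_2+2\tau)$.
\item One edge is a jump, say $23$. Then $Y=-2(v_1-v_2)_+$. If $v_1>v_2$, then
\eqref{eq:kkt} gives $v_1\le g_1$ and $v_2\ge g_2+2\tau$.
\item Neither edge is a jump. Then $Y\ge-2|v_1-v_2|$, and $Y=0$ unless $v_2$ is
a strict local extremum. At a strict minimum, $v_1\le g_1$ and
$v_2\ge g_2+2\tau$. At a strict maximum, $v_1\ge g_1$ and $v_2=g_2-2\tau$.
\end{itemize}
In the last two cases,
\[
Y\ge-2(|g_1-g_2|-2\tau)_+-2(|g_3-g_2|-2\tau)_+ .
\]
Each positive part has mean at most $2e^{-\tau^2}$, and $g$ is independent of
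the jumps. By Step 1, $\zeta\ge4\tau\rho^2-8\rho^3>0$ for small $\rho$.

\emph{Step 3: perturbation.} Put $U_x(w)=\sum_{i\le n-2}t_{i,i+2}$, evaluated at
$w$. The descent cone of $f$ is $\Sigma\{w\ge0:T_x(w)+\alpha U_x(w)\le0\}$.
Hence
\[
\delta_f(x)\le J_x^\alpha:=\EE\max_{w\ge0}
\big(2\la g,w\ra-\|w\|^2-2\tau T_x(w)-2\tau\alpha U_x(w)\big).
\]
Let $v^\tau$ now be the maximizer on $[n]$ for $\alpha=0$. By strong concavity,
the objective for $\alpha=0$ at $w$ lies at least $\|w-v^\tau\|^2$ below its
maximum. Since $U_x$ is $2\sqrt n$-Lipschitz,
\[
J_x^\alpha\le J_x(\tau)-2\tau\alpha\,\EE_gU_x(v^\tau)+4\tau^2\alpha^2n .
\]
Choose $\alpha=\zeta/(4\tau)$ and average over $x$. As in the proof of
Lem.~\ref{lem:curve}, the two end plateaus contribute $O(1)$, so
$\EE J_x^\alpha\le(\psi(\rho)-\zeta^2/4)n+O(1)$. The maximizer defining
$J_x^\alpha$ satisfies $w_i\le(g_i+2\tau(1+\alpha))_+$. Thus $J_x^\alpha$ has
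bounded differences in the jump indicators, and its variance is $O(n)$.
Chebyshev's inequality gives the claim with $c=\zeta^2/8$.
\end{proof}

\section{Conclusions}

We asked how far a change of convex regularizer can lower the Gaussian phase
transition of box constrained TV-minimization for binary signals. For
independent 1D jumps, it cannot be lowered to leading order on an interval
$[\rho_0,2-\sqrt2]$. This interval includes densities at which TV is strictly
better than the box alone. The transition can be lowered above this interval
and at very small densities. In every dimension, specially constructed image
distributions rule out an improvement for all images of a given relative
gradient sparsity, up to the sharp value $2-\sqrt2$.

Our argument does not locate the smallest admissible $\rho_0$, nor does it
identify the best regularizer for very sparse independent jumps. It also makes
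no claim about the tomographic matrices tested in \cite{KP18}.

\section*{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

We list the standard facts used above. Let $f$ be proper and convex, let
$\ol{x}$ be fixed, and let $A\in\R^{m\times n}$ have independent standard normal
entries. For $\eta\in(0,1)$ and $a=\sqrt{8\log(4/\eta)}$,
\cite[Thm.~II]{ALMT14} states that
\begin{equation}\label{eq:almt}
\begin{aligned}
m\le\delta_f(\ol{x})-a\sqrt n\ &\Longrightarrow\
\PP\big(\text{\eqref{eq:program} succeeds}\big)\le\eta,\\
m\ge\delta_f(\ol{x})+a\sqrt n\ &\Longrightarrow\
\PP\big(\text{\eqref{eq:program} succeeds}\big)\ge1-\eta .
\end{aligned}
\end{equation}

An $L$-Lipschitz function of a standard normal vector has variance at most
$L^2$. By the Efron--Stein inequality, a function of $k$ independent variables
that changes by at most $L$ when one variable changes has variance at most
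$kL^2$. Both facts can be found in \cite[Ch.~3]{BLM13}.

For $\rho\in[1/3,1/2]$, $x\sim\mu_\rho$ on a finite path, and any set $Z$ of
sites,
\begin{equation}\label{eq:poincare}
\EE\Var(\phi\mid x_Z)\le\sum_{i\notin Z}\EE(\partial_i\phi)^2 .
\end{equation}
To see this, fix $x_Z$ and consider the reversible chain that resamples a
uniformly chosen one of the $k$ free sites. Changing one site changes the
conditional law of each of its at most two neighbors by at most $1/3$ in total
variation. By path coupling, one step contracts the expected Hamming distance by
the factor $1-1/(3k)$. A chain with such a contraction has spectral gap at least
$1/(3k)$, see \cite[Thms.~13.1 and 14.6]{LP17}. Its Dirichlet form is at most
$\frac1{4k}\sum_{i\notin Z}\EE[(\partial_i\phi)^2\mid x_Z]$, which gives
\eqref{eq:poincare}.

\end{document}
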